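# When Is Termination Needed for Learning Elementary Formal Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *hereditary elementary formal system* (HEFS) is a logic program over strings in which every argument in the body of a clause is a substring of an argument of its head. Sakamoto, Hirata and Arimura learned HEFSs of bounded arity from entailment, assuming termination, dependency queries, and a bound on the variable occurrences in each head. We study what termination contributes when the number of variables is unbounded.

We show that *tame* HEFSs of bounded arity are polynomial-time learnable with equivalence and entailment membership queries, under arbitrary recursion. Tameness bounds how often each variable occurs in a head and how the variables of different arguments are interleaved. Every HEFS of bounded arity has a tame normal form of linear size with the same language, and this form is learnable when the queries refer to it.

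In contrast, binary HEFSs with no repeated variable in any head require exponential time to learn from entailment, even with dependency queries. The terminating ones among them are polynomial-time learnable with the same queries. Thus termination is dispensable for a large class, but not in general. None of the three restrictions in the learning theorem can be dropped. All hypotheses are HEFSs over the signature of the target. The lower bounds concern deterministic learners and use no complexity assumption.

## 1 Introduction

Elementary formal systems (EFSs) go back to Smullyan [16]. Arikawa, Shinohara and Yamamoto [5] developed them as a framework for language learning, and Miyano, Shinohara and Shinohara [12] isolated the hereditary ones. HEFSs define exactly the polynomial-time languages [8]. They are classified by the hierarchy HEFS$(m,k,t,r)$, whose parameters bound the number of clauses, the variable occurrences in a head, the atoms in a body, and the arity. The symbol $*$ means that a parameter is unbounded.

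Sakamoto, Hirata and Arimura [15] proved that the terminating members of HEFS$(*,k,*,r)$ are polynomial-time learnable with equivalence, entailment membership and dependency queries. Their running time is exponential in $k$, and they asked whether the information on termination is needed. Similar information is used to learn acyclic Horn programs [6,13]. Khardon [9] and Arias and Khardon [4] do without it for function-free and closed Horn expressions, but their bounds are exponential in the number of variables.

The two difficulties, recursion and many variables, interact. The head $q(x_1\cdots x_{2k},\,y_1\cdots y_k)$ can be matched in exponentially many ways with the atom whose two arguments both equal $x_1\cdots x_{2k}$. Each match may give a different body, so a learner has to separate the arguments. Now suppose that the target also contains $q(x,y)\leftarrow q(x,x)$. Then every generalization of the second argument is accepted by the teacher, and the answers say nothing about the clause being sought. Termination excludes this situation.

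In the present paper, we show that this obstacle can be overcome for a large class of programs, and that it cannot be overcome in general.

First, we learn the *$d$-tame* HEFSs of arity at most $r$ in polynomial time, for fixed $d$ and $r$, without termination or dependency queries (Theorem 12). The numbers of clauses, variables and body atoms are unrestricted. This class contains:

- all unary HEFSs in which each variable occurs at most $d$ times in a head;
- a *flat* normal form of every HEFS of bounded arity, for suitable $d$ and $r$;
- HEFS$(*,d,*,r)$, which settles the entailment case of the question in [15].

The new step intersects two examples to obtain a set of atoms closed under the target, and then attaches fresh copies of some arguments to that set.

Second, we consider binary HEFSs with linear heads, that is, heads without repeated variables. The terminating ones are polynomial-time learnable with entailment and dependency queries (Theorem 14). Without termination, every deterministic learner with hereditary hypotheses needs exponential time with the same queries (Theorem 16). Arity two is the least at which this happens. We also show that the other two restrictions of Theorem 12 are necessary (Theorem 17). Fig. 1 summarizes the results.

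**Fig. 1.** Learning from entailment at fixed arity, with hereditary hypotheses over the target signature. DQ stands for dependency queries.

| Heads | Terminating, with DQ | Arbitrary recursion, without DQ |
|---|---|---|
| at most $k$ variable occurrences | poly [15] | poly (Cor. 13) |
| unary, bounded multiplicity | poly (Th. 14) | poly (Cor. 13) |
| flat, or more generally $d$-tame | poly (Th. 14) | poly (Th. 12) |
| binary, linear | poly (Th. 14) | exponential, even with DQ (Th. 16) |
| unary, unbounded multiplicity | exponential (Th. 17) | exponential (Th. 17) |

Several ingredients come from earlier work. Ordered lists of examples refined by intersection are due to Angluin, Frazier and Pitt [2]; see [3,7] for versions with closure and entailment queries. Shrinking the domain of an example is used by Khardon [9]. Matsumoto and Shinohara [11] learn patterns of bounded multiplicity from one example and membership queries. Our adversary follows Angluin [1], and Konev *et al.* [10] use a similar one for ontologies. To our knowledge, the separation of arguments in Lemma 10 and the construction in Theorem 16 are new.

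## 2 Preliminaries

### 2.1 Elementary formal systems

Fix a finite alphabet $\Sigma$ and a finite set of $p$ predicate symbols. Together they form the *signature*. A *pattern* is a nonempty string of letters and variables. A *factor* is a nonempty substring, and a *segment* is an occurrence of a factor. An *atom* is an expression $q(\pi_1,\dots,\pi_j)$ with $j\ge 0$ patterns as arguments. Its size is the total length of its arguments.

A *clause* $C$ consists of a head atom $hd(C)$ and a finite set $bd(C)$ of body atoms. An EFS is a finite set of clauses. A *substitution* maps variables to patterns, so it never erases. It is a *renaming on* a set of variables if it maps that set injectively to variables.

A *frame* is a finite set $D$ of patterns closed under taking factors. Its *tops* are the members that are not proper factors of other members. Let $At(D)$ be the set of atoms with all arguments in $D$. For an atom $A$, let $At(A)$ be $At(D)$ for the frame $D$ of all factors of the arguments of $A$. A clause $C$ is *hereditary* if $bd(C)\subseteq At(hd(C))$. An HEFS is an EFS of hereditary clauses.

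We use the standard description of entailment by derivations (*cf.* [5,15]).

**Lemma 1** For a set $H$ of clauses, $H\models A\leftarrow S$ iff $A$ can be derived from $S$ by instances of clauses of $H$. If $H$ is hereditary, the derivation can be taken inside $At(A)$.

**PROOF.** Derivations are sound. Conversely, the atoms derivable from $S$ form a model of $H$ over the semigroup of all patterns. If $A$ is not among them, this model refutes $A\leftarrow S$. The last statement follows by tracing the derivation back from $A$. □

### 2.2 Tame and flat systems

The *multiplicity* of an atom is the largest number of occurrences of a single variable in it. An atom is *linear* if its multiplicity is at most one.

**Definition 2** An atom $q(\pi_1,\dots,\pi_j)$ is *$d$-tame* if the following conditions hold.

1. Its multiplicity is at most $d$.
2. For every nonempty $I\subseteq\{1,\dots,j\}$, the occurrences of the variables that appear in no $\pi_i$ with $i\in I$ form at most $d$ maximal segments of the arguments.

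An HEFS is $d$-tame if all its heads are $d$-tame.

Condition 2 is vacuous for unary atoms. An atom with at most $k$ variable occurrences is $k$-tame.

An HEFS is *flat* if each clause has a linear head without letters, or is one of the facts $is_a(a)\leftarrow$ for $a\in\Sigma$ and $eq(x,x)\leftarrow$. A flat HEFS of arity at most $r$ is $\max(r,2)$-tame. The following is a string version of flattening [14].

**Lemma 3** For every HEFS $H$ of arity at most $r$, there is a flat HEFS of arity at most $\max(r,2)$ and linear size that derives the same ground atoms over the predicates of $H$.

**PROOF.** Let $is_a$ and $eq$ be new predicates, defined by the facts above. In each clause, replace every symbol occurrence in the head by its own new variable. Replace every body argument by a corresponding factor of the new head. Add $is_a(y)$ to the body if $y$ replaced the letter $a$. Add $eq(y,y')$ if $y$ and $y'$ replaced successive occurrences of the same variable.

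Consider the ground instances of the new clause whose added atoms are true. After deleting those atoms, they are exactly the ground instances of the old clause. □

### 2.3 Learning models

The learner is deterministic and knows the signature of the target $H_*$. Its hypotheses are HEFSs over that signature. We use the following queries from [15].

- An *entailment membership query* (EntMQ) asks whether $H_*\models C$ for a clause $C$.
- An *entailment equivalence query* (EntEQ) submits $H$. The answer is "yes" if $H$ and $H_*$ entail the same clauses. Otherwise it is a clause entailed by exactly one of them.
- An *equivalence query* (EQ) does the same for the ground atoms $p_0(w)$ of a distinguished predicate $p_0$. It thus compares the two languages.
- A *dependency query* (DQ) asks whether $A>B$. Here $>$ is the transitive closure of the relation between the head and the body atoms of instances of clauses of $H_*$.

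As in the algorithm of [15], atoms in a DQ may contain variables. The relation $>$ is preserved by substitutions. The target is *terminating* if $>$ has no infinite descending chain.

A learner runs in *polynomial time* if, at every stage, its time is polynomial in the sizes of the signature, the target, and the longest counterexample so far.

## 3 Learning HEFSs

Throughout this section, $r,d\ge1$ are fixed. The target $H_*$ has $m$ clauses and arity at most $r$, and $n$ bounds the size of the counterexamples.

### 3.1 The learnability of tame HEFSs

Let $H_*$ be $d$-tame. Deciding entailment is already NP-hard for flat binary HEFSs, because the clause
$$q(x_0y_1x_1\cdots y_kx_k)\leftarrow\{edge(y_i,y_j)\mid i<j\}$$
tests for a clique. Our algorithm therefore never computes all consequences of its hypothesis. It extends a derivation of the counterexample by one atom at a time.

#### 3.1.1 States and morphisms

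A *state* is a pair $(D,S)$, where $D$ is a frame and $S\subseteq At(D)$. Its *closure* is
$$cl(S)=\{A\in At(D)\mid H_*\models A\leftarrow S\},$$
and can be computed with $\#At(D)$ EntMQs. The state, or the set $S$, is *closed* if $cl(S)=S$, and *open* otherwise.

A *violation* of $(D,S)$ is a pair $(C,\theta)$ with
$$C\in H_*,\qquad bd(C)\theta\subseteq S,\qquad hd(C)\theta\in At(D)\setminus S .$$
By Lemma 1, a state is open iff it has a violation.

The *restriction* of $(D,S)$ to a frame $D'\subseteq D$ is $(D',S\cap At(D'))$. An open state is *minimal* if deleting any one top gives a closed restriction. Given an open state, the procedure Trim deletes tops for as long as the restriction stays open. It returns a minimal state.

**Lemma 4** In a minimal state, every top is an argument of the head $hd(C)\theta$ of every violation. In particular, there are at most $r$ tops.

**PROOF.** A top that is not an argument of $hd(C)\theta$ is not a factor of any of its arguments. By heredity, the violation would survive the deletion of that top. □

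**Definition 5** A *morphism* from $(D',S')$ to $(D,S)$ is a substitution $\sigma$ such that $D'\sigma\subseteq D$, $S'\sigma\subseteq S$, and $A\sigma\notin S$ for every $A\in cl(S')\setminus S'$.

Substitutions preserve derivations, so a morphism maps $cl(S')\setminus S'$ into $cl(S)\setminus S$. Hence morphisms compose, and they send violations to violations. The identity is a morphism from any restriction of a state to that state.

For a tuple $u$ of patterns, put
$$\mu(u)=2\cdot(\text{total length of }u)-(\text{number of distinct variables in }u).$$
We shall use the following fact:
$$\mu(u)\le\mu(u\sigma),\quad\text{with equality iff }\sigma\text{ is a renaming on the variables of }u. \tag{1}$$
Indeed, if $\sigma$ increases the length by $\delta$, it increases the number of variables by at most $\delta$. So $\mu$ grows by at least $\delta$. If $\delta=0$, the number of variables is preserved exactly when $\sigma$ is a renaming.

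The *rank* of a minimal state whose tops are $u_1,\dots,u_j$ is $(r-j,\ \mu(u_1,\dots,u_j))$. Ranks are ordered lexicographically. Thus gaining a top counts as progress.

**Lemma 6** Let $\sigma$ be a morphism from a minimal state $(D',S')$ to a minimal state $(D,S)$. Either the first state has smaller rank, or $\sigma$ is a renaming on the variables of $D'$ and maps the tops of $D'$ bijectively onto those of $D$.

**PROOF.** Let $A$ be the head of a violation of $(D',S')$. By Lemma 4, each top $t$ of $D$ is the image of an argument of $A$. That argument is a factor of a top $t'$ of $D'$. Since $t'\sigma\in D$ contains $t$, we have $t'\sigma=t$.

Hence $D'$ has at least as many tops as $D$. If it has more, its rank is smaller. Otherwise $\sigma$ is a bijection between the tops, and (1) applies. □

#### 3.1.2 The Lift procedure

**Definition 7** An *expansion* $(D',\sigma)$ of a frame $D$ is obtained as follows.

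1. Choose a tuple of at most $r$ members of $D$.
2. Choose at most $d$ segments of this tuple. In them, replace each occurrence of a symbol $a$ by a new variable $\hat a$. There is one such variable for each letter or variable $a$.
3. Choose at most $r^2d$ disjoint segments of the result, and replace each by a new variable. Two segments may receive the same variable only if they are equal.

The frame $D'$ consists of the factors of the resulting patterns. The substitution $\sigma$ undoes the replacements and fixes the old variables.

If $D$ has at most $r$ tops, each of length at most $n$, then it has $n^{O(r^2d)}$ expansions up to the names of the new variables.

The procedure Lift in Fig. 2 receives a minimal state $(D,S)$ and a set $Y$, where either $Y=S$ or $Y$ is a closed subset of $S$. It keeps the old atoms in $Y$, and gives each new atom the truth value of its image.

**Fig. 2.** The procedure Lift.

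```
Procedure Lift(D, S, Y)
1  for each expansion (D', σ) of D do
2     S' := { B ∈ At(D') | Bσ ∈ S, and B ∈ Y if B ∈ At(D) };
3     if (D', S') is open and Trim(D', S') has smaller rank than (D, S)
4        then return Trim(D', S') and σ;
5  return "fail";
```

**Lemma 8** At line 2, $\sigma$ is a morphism from $(D',S')$ to $(D,S)$.

**PROOF.** Only the last condition of Definition 5 needs proof. If $Y=S$, then $S'$ is the full preimage of $S$, because $\sigma$ fixes $At(D)$. The condition follows.

Let $Y$ be closed, and let $A\in cl(S')\setminus S'$. If $A\in At(D)$, Lemma 1 derives $A$ from $S'\cap At(D)\subseteq Y$. Then $A\in Y$, so $A\in S'$, a contradiction. Thus $A\notin At(D)$, and $A\notin S'$ means that $A\sigma\notin S$. □

The next two lemmas share an observation. Let $(C,\theta)$ be a violation of $(D,S)$, with $hd(C)=q(\pi_1,\dots,\pi_j)$. Suppose that an expansion produces the tuple $(\pi_1\theta',\dots,\pi_j\theta')$, where $\theta'\sigma=\theta$ on the variables of $C$. Suppose also that $(D',S')$ is open but the rank test at line 3 fails. Then the following holds.

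> (†) There is a set $I$ of positions such that the tops of Trim$(D',S')$ are the $\pi_i\theta'$ with $i\in I$, the tops of $D$ are the $\pi_i\theta$ with $i\in I$, and $\sigma$ is a renaming on the variables of the former.

To see this, apply Lemmas 6 and 8. A top $t'$ of the trimmed state is a factor of some $\pi_i\theta'$, and $t'\sigma$ is a top of $D$. Hence $t'\sigma=\pi_i\theta$. Since $\sigma$ does not erase, $t'=\pi_i\theta'$.

We call a minimal state *stable* if Lift$(D,S,S)$ fails.

**Lemma 9** Let $(C,\theta)$ be a violation of a stable state $(D,S)$, with $hd(C)=q(\pi_1,\dots,\pi_j)$. There is a set $I$ of positions such that the tops of $D$ are the $\pi_i\theta$ with $i\in I$, and $\theta$ is a renaming on the variables of $(\pi_i)_{i\in I}$.

**PROOF.** Consider each pair $i\le i'$ such that $\theta$ is not a renaming on the variables of $(\pi_i,\pi_{i'})$. Select a variable of this pair whose image is not a variable, or whose image equals that of another variable of the pair. At most $r^2$ variables are selected.

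Let $\theta'$ send the selected variables to distinct new variables and agree with $\theta$ elsewhere. The selected variables have at most $r^2d$ occurrences in the head. So the arguments of $hd(C)\theta'$ define an expansion with $\theta'\sigma=\theta$. The pair $(C,\theta')$ is a violation of $(D',S')$, and by stability we obtain a set $I$ as in (†).

Suppose that $\theta$ is not a renaming on the variables of $(\pi_i)_{i\in I}$. Then it fails to be one on some pair of positions in $I$. Let $z$ be the variable selected for that pair. Either $\sigma$ maps the variable $z\theta'$ to a non-variable, or it identifies $z\theta'$ with another variable of $(\pi_i\theta')_{i\in I}$. Both cases contradict (†). □

Lemma 9 shows that, up to renaming, at most $m2^r$ frames occur in stable states. It does not bound the number of violations on such a frame, since the remaining arguments may be matched inside $D$ in exponentially many ways. We group these violations as follows.

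For a violation $(C,\theta)$, call a position $i$ *tight* if $|\pi_i\theta|=|\pi_i|$. Let $K$ be the set of variables occurring in tight positions. The *core* of the violation is
$$\{B\theta\mid B\in bd(C)\text{ and all variables of }B\text{ lie in }K\}.$$
Each variable in $K$ is mapped to a single symbol. The core is therefore determined by $C$, the set of tight positions, and the atom $hd(C)\theta$. Consequently,
$$\text{the violations of all states on a frame }D\text{ have at most }m2^r\,\#At(D)\text{ different cores.} \tag{2}$$

The following lemma is the main step, and the only place where condition 2 of Definition 2 is used.

**Lemma 10** Let $(D,S)$ be stable and let $Y\subseteq S$ be closed. If $Y$ contains the core of a violation of $(D,S)$, then Lift$(D,S,Y)$ succeeds.

**PROOF.** Let $(C,\theta)$ be that violation, with $K$ as above. If every position is tight, the core is the whole body $bd(C)\theta$. Then $hd(C)\theta\in Y\subseteq S$, which is impossible. So some position is not tight. In particular $D$ is nonempty, and by Lemma 9 some position is tight.

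By tameness, the variables outside $K$ form at most $d$ segments of the head. In each non-tight position, select a variable whose image has length at least two. Such a variable is outside $K$. Define $\theta'$ as follows.

- On $K$, it agrees with $\theta$.
- It sends the selected variables to distinct new variables.
- It sends every other variable $z$ to $z\theta$ with each symbol $a$ replaced by $\hat a$.

The arguments of $hd(C)\theta'$ define an expansion $(D',\sigma)$ with $\theta'\sigma=\theta$. For a tight position $i$, we have $\pi_i\theta'=\pi_i\theta$. For every other position, $|\pi_i\theta'|<|\pi_i\theta|$.

We check that $(C,\theta')$ is a violation of $(D',S')$. Its head is not in $S'$, since $hd(C)\theta\notin S$. Let $B\in bd(C)$. Then $B\theta'\in At(D')$ by heredity, and $B\theta'\sigma=B\theta\in S$. If $B\theta'\in At(D)$, it contains no new variable, so all variables of $B$ lie in $K$. In that case $B\theta'$ belongs to the core, and hence to $Y$. Thus $B\theta'\in S'$, and $(D',S')$ is open.

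Suppose that the rank test fails, and take $I$ as in (†). A renaming preserves length, so every position in $I$ is tight. The trimmed frame is then $D$ itself, and the trimmed state is $(D,Y)$. This state is closed, whereas Trim returns an open state. This contradiction proves the lemma. □

#### 3.1.3 The correctness and the time complexity

For each frame with at most $r$ tops, fix a *standard copy* that depends only on its class under renaming. To compute it, try all orders of the tops, name the variables by first occurrence, and take the lexicographically least result.

The algorithm in Fig. 3 keeps a list $L_D$ of open sets for each standard copy $D$ that it meets. The lists are initially empty and persist across counterexamples. To *move* to a state means to make it the current state $(D,S)$ and to compose its morphism with $\rho$.

**Fig. 3.** A learning algorithm for tame HEFSs.

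```
Procedure LEARN_BY_LIFT
1  H := ∅;
2  while the equivalence query on H returns a counterexample E do
3     D₀ := the frame of all factors of the arguments of hd(E);
4     S₀ := bd(E) ∩ At(D₀);
5     while hd(E) ∉ S₀ do S₀ := S₀ ∪ { Step(D₀, S₀) };
6  return H;

Procedure Step(D₀, S₀)
1  (D, S) := Trim(D₀, S₀);  ρ := the identity;
2  while Lift(D, S, S) succeeds do move to its result;
3  rename (D, S) so that D is a standard copy, and update ρ;
4  for j := 1 to h, where L_D = (S₁, ..., S_h), do
5     Y := cl(S_j ∩ S);
6     if Y ⊈ S then S_j := S_j ∩ S and goto 9;
7     if Lift(D, S, Y) succeeds then move to its result and goto 2;
8  j := h + 1;  append S_j := S to L_D;
9  H := H ∪ { A ← S_j ∩ At(A) | A ∈ cl(S_j) \ S_j };
10 return Aρ for some A ∈ cl(S_j) \ S;
```

**Lemma 11** At all times, the entries of $L_D$ are open, and there are at most $m2^r\,\#At(D)$ of them.

**PROOF.** An appended set is open. At line 6, the closure of $S_j\cap S$ is not contained in $S$, so $S_j\cap S$ is also open. We prove the following invariant.

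> If $i<j$, then no violation of $(D,S_j)$ has its core contained in $S_i$.

Suppose that entry $j$ is created or changed while the current state is $(D,S)$. This state is stable. For each $i<j$, the set $Y=cl(S_i\cap S)$ was contained in $S$, and Lift$(D,S,Y)$ failed. By Lemma 10, no violation of $(D,S)$ has its core in $Y$. Every such core lies in $S$, so none lies in $S_i$.

This proves the invariant for an appended entry. A violation of $S_j\cap S$ is a violation of $S$ or of the old $S_j$, so the invariant also holds for a changed entry. Shrinking $S_j$ cannot break it for later entries.

Now choose one violation of each entry. Its core is contained in that entry and in no earlier one. The chosen cores are therefore distinct, and (2) gives the bound. □

**Theorem 12** For fixed $r$ and $d$, the $d$-tame HEFSs of arity at most $r$ are polynomial-time exactly learnable with EntEQs and EntMQs. Their languages are polynomial-time exactly learnable with EQs and EntMQs. The hypotheses are HEFSs entailed by the target, and need not be $d$-tame. The number of equivalence queries is at most
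$$4^r m^2p^2\ell^{4r}+1,$$
where $\ell\ge1$ bounds the size of the heads of the target.

**PROOF.** By Lemma 1, every clause added to $H$ is entailed by $H_*$, and it is hereditary by construction. So each counterexample $E$ satisfies $H_*\models E$ and $H\not\models E$. For an EQ, we read a counterexample $w$ as the clause $p_0(w)\leftarrow$. Again by Lemma 1, $(D_0,S_0)$ is open as long as $hd(E)\notin S_0$.

Consider a call of Step. By Lemma 8, $\rho$ is always a morphism from the current state to $(D_0,S_0)$. All patterns in the frames therefore have length at most $n$, and there are $O(r^2n)$ possible ranks. Each successful Lift lowers the rank, so the call reaches line 9.

At that point $S_j\subseteq S$ and $cl(S_j)\not\subseteq S$, so the atom $A$ at line 10 exists. It lies in $cl(S)\setminus S$, and hence $A\rho\in At(D_0)\setminus S_0$. Moreover, $H$ contains $A\leftarrow S_j\cap At(A)$, and $\rho$ maps the body of this clause into $S_0$. Thus each call returns a new atom that the updated $H$ derives from $S_0$.

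After at most $\#At(D_0)\le pn^{2r}$ calls, $H$ entails $E$. So $H$ has changed, which happens only if an entry of some list is created or shrinks.

By Lemma 9, at most $m2^r$ lists are used. Each belongs to a frame with $\#At(D)\le a$, where $a=p\ell^{2r}$. By Lemma 11, each list has at most $m2^ra$ entries. An entry is a proper subset of $At(D)$, so it takes at most $a$ successive values. There are therefore at most $4^rm^2a^2$ counterexamples.

Finally, every frame examined has at most $rn^2$ members. Closures, Trim and Lift thus take polynomial time. The lists have polynomial length, so Step takes polynomial time as well. □

**Corollary 13** For fixed $r$, $d$ and $k$, each of the following classes is polynomial-time learnable in both senses of Theorem 12, without termination or DQs:

1. the flat HEFSs of arity at most $r$;
2. the unary HEFSs whose heads have multiplicity at most $d$;
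3. HEFS$(*,k,*,r)$.

By Lemma 3, the flat systems represent every language of HEFS$(*,*,*,r)$, for $r\ge2$, with linear overhead. The EntMQs must then refer to the flat system, since flattening does not preserve the set of entailed clauses.

### 3.2 The learnability of terminating HEFSs

For comparison with Section 4, we show that condition 2 of Definition 2 is unnecessary when the target terminates and DQs are available.

**Theorem 14** For fixed $r$ and $d$, the terminating HEFSs of arity at most $r$ whose heads have multiplicity at most $d$ are polynomial-time exactly learnable with EntMQs, DQs and at most $m+1$ EntEQs.

**PROOF.** We keep the main loop of Fig. 3 and replace Step. Given an open state $(D_0,S_0)$, use DQs to choose a $>$-minimal atom $A_0$ of $cl(S_0)\setminus S_0$, as in the Rewind procedure of [15]. For an atom $A$ and a substitution $\sigma$ with $A\sigma=A_0$, put
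$$S_\sigma=\{B\in At(A)\mid B\sigma\in S_0\}.$$
Call $(A,\sigma)$ *good* if $H_*\models A\leftarrow S_\sigma$.

If $A>B$ and $B$ is derivable from $S_\sigma$, then $A_0>B\sigma$ and $B\sigma\in cl(S_0)$. By minimality, $B\in S_\sigma$. Since $A\notin S_\sigma$, the pair is good iff some instance $C\theta$ of a target clause has head $A$ and body in $S_\sigma$.

*Finding a head.* Start from $A_0$ and the identity. Replace at most $d$ equal segments of the current atom by one new variable whenever this lowers $\mu$ and gives a good pair. This stops after $O(n)$ replacements, say at $(A,\sigma)$. Now $\theta$ is a renaming for every instance $C\theta$ with head $A$ and body in $S_\sigma$. Otherwise, refreshing one variable as in Lemma 9 would give a good pair, with smaller $\mu$ by (1).

*Finding a body.* List $Y=\{B\in S_\sigma\mid A>B\}$ so that $B$ precedes $B'$ whenever $B'>B$. In this order, delete each atom if $A$ remains derivable without it. Let $Y'$ be the result, and let $C\theta$ be the last step of a derivation of $A$ from $Y'$. By the preceding paragraphs, $bd(C)\theta\subseteq Y$ and $\theta$ is a renaming.

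We claim that $Y'\subseteq bd(C)\theta$. Suppose that $B\in Y'\setminus bd(C)\theta$, and consider the moment when $B$ was tested. The atoms of $bd(C)\theta$ listed after $B$ were still present. Those listed before $B$ are derivable from atoms of $Y'$ listed before $B$. Hence $B$ would have been deleted, a contradiction.

So $A\leftarrow Y'$ is entailed by $H_*$ and entails $C$. Add it to $H$ and return $A_0$, which an instance of $C$ derives from $S_0$.

When a counterexample has been processed, it follows from the target clauses $C$ met on the way. The new hypothesis entails all of them, and the old one did not. Hence there are at most $m$ counterexamples. Every step takes polynomial time. □

## 4 Hardness Results for Learning HEFSs

We first state the adversary argument. A clause $G$ *starts* a clause $E$ if $G$ has an instance with body contained in $bd(E)$ and head in $At(hd(E))\setminus bd(E)$. Suppose that an HEFS entails $E$ and $hd(E)\notin bd(E)$. By Lemma 1, one of its clauses starts $E$.

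**Lemma 15** Suppose that for each $N\ge2$ we have a family $\mathcal F$ of at least $2^N-1$ HEFSs over a common signature, and a set $T$ of clauses entailed by every member. Suppose that $T$ contains clauses $E_e$, for $e\in\{1,2\}^N$, with $hd(E_e)\notin bd(E_e)$, and that the following conditions hold.

- (a) A clause with $j$ atoms that is not entailed by $T$ is entailed by at most $j$ members of $\mathcal F$.
- (b) A clause entailed by $T$ starts $E_e$ for at most one $e$.
- (c) The signature, the members of $\mathcal F$, the clauses $E_e$, and all hereditary clauses that start some $E_e$ have size polynomial in $N$.

Then every learner for $\mathcal F$ with EntEQs and EntMQs can be forced to write at least $2^N-1$ atoms, while receiving only counterexamples of size polynomial in $N$. If all members have the same dependency relation, this also holds with DQs.

**PROOF.** Regard the final output as one more EntEQ, and suppose that at most $2^N-2$ atoms are written. Answer EntMQs according to $T$.

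Given a hypothesis $H$, return some $E_e$ that $H$ does not entail, if there is one. Otherwise every $E_e$ is started by a clause of $H$. Since $H$ has fewer than $2^N$ clauses, one of them starts two of the $E_e$. By (b), it is not entailed by $T$. Return this clause. By (c), all counterexamples are short.

By (a), each answer is incorrect for at most as many members of $\mathcal F$ as the query has atoms. So all answers are correct for some member, including the rejection of the final output. DQs exclude no member if the dependency relations coincide. □

We use the alphabet $\{0,1\}$ and write
$$\langle\tau_1,\dots,\tau_M\rangle=1\tau_11\tau_2\cdots1\tau_M1 .$$
The patterns $\tau_i$ are called *slots*. Let $\Gamma_M$ consist of the $3M$ linear patterns obtained from $\langle x_1,\dots,x_M\rangle$ by replacing one slot by $1y$, $y1$ or $y1z$. We call their instances *overfull*.

An overfull pattern contains at least $M+2$ ones. If all slots have length at least two and $\langle\tau_1,\dots,\tau_M\rangle$ is not overfull, then no slot contains a 1. In that case the pattern determines its slots. Accepting all malformed strings in this way follows the proof of Theorem 47 in [15].

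### 4.1 Linear heads without termination

**Theorem 16** The HEFSs of arity at most two with linear heads over $\{0,1\}$ are not polynomial-time exactly learnable with EntEQs, EntMQs and DQs. Every deterministic learner with hereditary hypotheses over the target signature needs time $2^{\Omega(s^{1/4})}$ on some targets of size $s$, even if all counterexamples have size polynomial in $s$.

**PROOF.** Use a binary predicate $q$ and unary predicates $b_1,\dots,b_N$. Take $M=N^2$ slots, indexed by the pairs $(i,j)$ with $1\le i,j\le N$. Let $u=\langle000,\dots,000\rangle$.

For a nonempty $P\subseteq\{1,\dots,N\}$, let $v_P$ be the pattern whose slot $(i,j)$ is $y_{ij}z_{ij}$ if $j\in P$, and $000$ otherwise. The HEFS $H_P$ has the following clauses.

$$
\begin{aligned}
&\text{(i)} && q(u,v_P)\leftarrow\{b_i(y_{ij})\mid 1\le i\le N,\ j\in P\},\\
&\text{(ii)} && q(u,y)\leftarrow q(u,u),\\
&\text{(iii)} && q(u,\gamma)\leftarrow\qquad(\gamma\in\Gamma_M),\\
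&\text{(iv)} && q(u,xyz)\leftarrow q(u,xyz),\,b_1(y),\dots,b_N(y).
\end{aligned}
$$

All clauses are hereditary, all heads are linear, and the size is $O(N^4)$. Clause (iv) is a tautology. It produces every dependency that (i) produces, so the dependency relation does not depend on $P$.

Let $T$ consist of (ii), (iii), and the clauses
$$E_e=\ q(u,u)\leftarrow b_1(0^{e_1}),\dots,b_N(0^{e_N})\qquad(e\in\{1,2\}^N).$$
Each $E_e$ is an instance of (i), under $y_{ij}\mapsto0^{e_i}$ and $z_{ij}\mapsto0^{3-e_i}$. So every $H_P$ entails $T$. We verify the conditions of Lemma 15.

*Condition (a).* Suppose that $H_P\models E$ and $T\not\models E$. We show that $E$ determines $P$.

The head of $E$ is not in its body, so it has the form $q(u,w)$. Because of (ii), $T$ cannot derive $q(u,u)$ from $bd(E)$. Hence $q(u,u)\notin bd(E)$, and there is an $i$ such that neither $b_i(0)$ nor $b_i(00)$ is in $bd(E)$. Fix the least such $i$. Note that no clause derives atoms with predicates $b_1,\dots,b_N$.

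Consider an instance of (i) with body in $bd(E)$ and head $q(u,w')$, where $w'$ is not overfull. For $j\notin P$, slot $(i,j)$ of $w'$ is $000$. For $j\in P$, this slot has a nonempty proper prefix $\tau$ with $b_i(\tau)\in bd(E)$, so it is not $000$. Therefore
$$P=\{j\mid\text{slot }(i,j)\text{ of }w'\text{ is not }000\}. \tag{3}$$
Since $P$ is nonempty, $w'\ne u$. As $u$ is not overfull, neither (i) nor (iii) derives $q(u,u)$ from $bd(E)$. Thus (ii) never applies.

Since $T\not\models E$, the pattern $w$ is not overfull. So $q(u,w)$ is derived by (i), and (3) with $w'=w$ determines $P$.

*Condition (b).* Let $T\models G$, and let $G$ start $E_e$. The body of $G$ contains no $q$-atom and does not contain $hd(G)$. The head of $G$ is not an instance of a fact (iii), because it has an instance whose arguments are factors of $u$.

A derivation of $G$ from $T$ must therefore use some $E_{e'}$, so $bd(E_{e'})\subseteq bd(G)$. These atoms are ground, and they lie in $bd(E_f)$ for every $E_f$ that $G$ starts. This forces $f=e'$.

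*Condition (c).* A hereditary clause that starts $E_e$ has a head of size at most $2|u|$. Since the arity is at most two, the whole clause has size polynomial in $N$. □

Theorems 14 and 16 concern the same heads and the same queries, and differ only in termination. By Corollary 13, no such separation occurs at arity one.

### 4.2 Other hardness results

Theorem 16 shows that condition 2 of Definition 2 cannot be omitted from Theorem 12. Its other two restrictions cannot be omitted either.

**Theorem 17** Neither of the following classes over $\{0,1\}$ is polynomial-time exactly learnable with EntEQs and EntMQs by a deterministic learner with hereditary hypotheses over the target signature:

1. the finite sets of unary facts, with unbounded multiplicity;
2. the ground terminating HEFSs, with unbounded arity.

The first statement also holds with DQs.

**PROOF.** We apply Lemma 15 twice. Condition (c) is immediate in both cases.

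*The first class.* For each $N$-element set $P\subseteq\{1,\dots,2N\}$, let $\tau_i$ be $x_i$ followed by $2N$ symbols, of which the $j$-th is $x_i$ if $j\in P$, and $0$ otherwise. Let $H_P$ consist of the facts $q(\langle\tau_1,\dots,\tau_N\rangle)$ and $q(\gamma)$ for $\gamma\in\Gamma_N$. Its dependency relation is empty.

Let $T$ consist of the facts $q(\gamma)$ and the facts
$$E_e=q(\langle0^{N+(N+1)e_1},\dots,0^{N+(N+1)e_N}\rangle)$$
for all vectors $e$ of positive integers.

Suppose that $H_P\models E$ and $T\not\models E$. Then the argument of $hd(E)$ is an instance of $\langle\tau_1,\dots,\tau_N\rangle$ that is not overfull and has a slot which is not a power of $0$. Take the first such slot, say slot $i$. Its length determines the length of the image of $x_i$. Since that image is a prefix of the slot, it is determined. It does not commute with $0$, and two noncommuting words generate a free semigroup. So the slot determines $P$, which proves (a).

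A clause entailed by $T$ that starts $E_e$ is a fact whose argument is not overfull. It is therefore some $E_{e'}$, and its argument is a factor of that of $E_e$. Both words contain $N+1$ ones and begin and end with 1. Hence $e'=e$, which proves (b).

*The second class.* Use a unary predicate $q$, predicates $h_1,\dots,h_N$ of arity $N$, and nullary predicates $a_{i,1},a_{i,2}$. For a tuple $P\in\{0,1\}^N$, let $H_P$ consist of
$$q(01)\leftarrow h_1(P),\dots,h_N(P),\qquad h_i(P)\leftarrow a_{i,1},\qquad h_i(P)\leftarrow a_{i,2}\qquad(1\le i\le N).$$
Let $T$ consist of the clauses $E_e=q(01)\leftarrow a_{1,e_1},\dots,a_{N,e_N}$.

A clause entailed by $H_P$ but not by $T$ must contain an atom $h_i(P)$, which proves (a). A clause entailed by $T$ that starts $E_e$ has body exactly $bd(E_e)$, which proves (b). □

## 5 Conclusion

For fixed $d$ and $r$, the $d$-tame HEFSs of arity at most $r$ are polynomial-time learnable from entailment, with arbitrary recursion and arbitrarily many variables. They include a linear-size normal form of every HEFS of bounded arity. Outside this class, termination can decide learnability. For binary systems with linear heads, dependency queries and hereditary hypotheses, it makes the difference between polynomial and exponential time.

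Two questions remain. The algorithm of Theorem 12 may output heads that are not $d$-tame, and we do not know whether it can be made proper. The bound of Theorem 16 concerns entailment equivalence over a common signature. We do not know whether a similar separation holds when only the language must be identified and the learner may introduce its own predicates.
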